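# Lossless Sim-to-Real Transfer under Fast Sampling via Risk-Sensitive Simulation-Gap Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when guarantees obtained on an uncertain model carry over to the true trajectories of a stochastic simulator. We consider rapidly sampled systems with finitely many inputs and bounded random velocities. The model is Lipschitz in the state and has finitely many disturbance modes, and the simulator is known up to a Lipschitz gap around a Lipschitz reference. We allow an arbitrarily small tolerance in the specification and an arbitrarily small disturbance margin in the model, but no loss of probability. We prove that transfer then holds for all infinite-horizon Borel specifications, at all sufficiently small sampling times, if and only if the risk-sensitive Hamiltonian of the simulator is at most that of the model at every risk level, positive and negative. No stability is assumed. The result gives a formula for the least simulation gap and shows that a first-moment gap is insufficient. It also certifies transfer in cases where every step-by-step coupling diverges almost surely.

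## I. Introduction

A controller is usually designed on a simple model and then used on a system that differs from it. A simulation gap expresses the difference as a bounded disturbance, against which the controller can be made robust. The gap is a constant in [2] and a function of the state and input in [3]. Sangeerth, Lavaei and Jagtap [1] allow a stochastic simulator and bound the difference between its mean transition and the model. Their guarantee concerns first moments, and they leave true trajectories to future work.

Guarantees on true trajectories usually come from stochastic simulation functions or relations [4]–[6]; see the surveys [7], [8]. These couple the two systems one transition at a time. Approximate relations lose probability at each step, and the loss accumulates with the horizon. Exact relations avoid the loss, but must match the outcomes of every transition. In Section V, a difference of 0.05 in a slip probability forces such a matching to use a disturbance as large as the entire control authority. These methods give sufficient conditions and do not reveal how large the gap really is.

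The answer involves exponential moments. Their role in the exponential rates of rare events is classical in risk-sensitive control [9]. For uncontrolled independent sums, they also govern stochastic dominance in large samples [10]–[12], and our first lemma adapts the large-deviation idea of [10]. Our construction further uses approachability [13], control with a guide [14], and Martin's determinacy argument [15]. A small disturbance margin is allowed, as in work on robustly complete abstractions [16].

**Key Contribution.** For finite input sets, bounded Lipschitz velocities and fast sampling (Assumption II.1), we show that one pointwise inequality between Hamiltonians is necessary and sufficient for lossless transfer (Theorem IV.4). The theorem covers every Borel specification over an infinite horizon, and the two systems may have different inputs and different noise laws. For each specification, one controller serves all simulators within the given gap. We know of no earlier necessary and sufficient condition for this kind of transfer.

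## II. System Description

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is its closed unit ball in $\mathbb R^n$. For vectors, $|s|$ and $s\odot s'$ are taken componentwise. The support function of a set $\mathcal E$ is $\sigma_{\mathcal E}$, and $g^*$ is the convex conjugate of $g$. For a law $P$ with bounded support and a bounded random variable $Y$, put
$$\Lambda_P(s)=\log\int e^{s^\top\xi}\,P(d\xi),\qquad I_P=\Lambda_P^*,\qquad \mathbb K_\theta[Y]=\tfrac1\theta\log\mathbb Ee^{\theta Y},$$
with $\mathbb K_0[Y]=\mathbb EY$.

The mathematical model, with sampling time $\tau$ and margin $\varepsilon$, is
$$\Sigma^\varepsilon:\quad z_{t+1}=z_t+\tau\bigl(F(z_t,a_t,d_t,w_t)+e_t\bigr).\tag{1}$$
Here $a_t\in A$ is the input, while $d_t\in D$ and $e_t\in\varepsilon\mathbb B$ are disturbances. The noise $w_t$ has a fixed law on a standard Borel space. It is independent of $(a_t,d_t,e_t)$ and the earlier variables of (1), taken jointly. The disturbances are otherwise arbitrary.

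The simulator has input $u_t\in U$ and evolves as
$$\hat\Sigma:\quad x_{t+1}=x_t+\tau\xi_t.\tag{2}$$
The conditional law $P$ of $\xi_t$ is unknown and may depend in any Borel way on the states and inputs so far. Let $R(x,u)$ be the law of a known reference velocity $G(x,u,w)$. When $(x_t,u_t)=(x,u)$, we require
$$|\Lambda_P(s)-\Lambda_{R(x,u)}(s)|\le\gamma(x,u)^\top|s|\qquad\forall s\in\mathbb R^n.\tag{3}$$
We call $\gamma\ge0$ a *risk-sensitive simulation-gap function*. Letting $s\to0$ along the coordinate axes recovers the first-moment gap of [1], per unit time. The case $\gamma=0$ is a known simulator.

**Assumption II.1.** The sets $U,A,D$ are finite. The maps $F,G,\gamma$ are Borel, and $L$-Lipschitz in the state when their other arguments are fixed. Moreover, $\|F\|\le1$ and $\|G\|+\|\gamma\|\le1$.

Any other finite bound reduces to this one by rescaling time. Note that (3) forces $\xi_t\in\mathbb B$ almost surely.

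A controller is a Borel map from state histories to inputs. A specification is a Borel subset of $(\mathbb R^n)^{\mathbb N}$. We say that $\psi$ is an *$\varepsilon$-relaxation* of $\varphi$ if $z\in\varphi$ and $\sup_t\|x_t-z_t\|\le\varepsilon$ imply $x\in\psi$. For a common initial state, define
$$\operatorname{val}_{\Sigma^\varepsilon}(\varphi)=\sup_{\text{controllers}}\ \inf_{\text{disturbances}}\mathbb P(z\in\varphi),\qquad
\operatorname{val}_{\hat\Sigma}(\psi)=\sup_{\text{controllers}}\ \inf_{\text{simulators obeying (3)}}\mathbb P(x\in\psi).$$

**Definition II.2.** Transfer is *lossless* if for every $\varepsilon\in(0,1]$ there is $\tau_0>0$ such that
$$\operatorname{val}_{\hat\Sigma}(\psi)\ge\operatorname{val}_{\Sigma^\varepsilon}(\varphi)\tag{4}$$
for all $\tau\le\tau_0$, all initial states, and all specifications $\varphi,\psi$ with $\psi$ an $\varepsilon$-relaxation of $\varphi$.

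> **Problem II.3.** (i) Characterize the pairs of systems for which transfer is lossless. (ii) Find the least disturbance bound that makes transfer from a given nominal model lossless.

## III. Coupling Framework

This section treats sums of increments, with the state frozen. Throughout, $\eta=1/q$ for an integer $q\ge4$. We use the following standard results.

- For $P$ with bounded support, $I_P(v)$ is the minimum of the relative entropy $\mathrm{KL}(Q\|P)$ over laws $Q$ with mean $v$. If $P$ is supported in $\mathbb B$ and has mean $\mu$, then $\Lambda_P(s)\le s^\top\mu+\|s\|^2/2$ [17].
- A minimum over a compact convex set and a supremum over a convex set commute for a continuous convex–concave function [18].
- For compact $\mathcal E$, bounded random vectors can be coupled with $X_1-X_2\in\mathcal E$ almost surely if $\mathbb P(X_1\in C_1)+\mathbb P(X_2\in C_2)\le1$ for all compact $C_1,C_2$ with $(C_1-C_2)\cap\mathcal E=\emptyset$ [19].

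The first lemma turns rough exponential estimates into an almost sure coupling.

**Lemma III.1.** Let $J\ge0$ be closed, convex and infinite outside $\mathbb B$. Suppose that $J(v_0)=0$ and that $J\ge\alpha>0$ outside $v_0+\eta\mathbb B$. Write $T_r=\{J\le r\}$. Let $m>0$, let $X_1,X_2$ be bounded random vectors, and let $\mathcal E_i=-\mathcal E_i$ be compact. Assume that, for $i=1,2$, all $r\ge\alpha/2$ and all $v\in T_r$,
$$\mathbb P(X_i\notin T_r+\mathcal E_i)\le e^{-(1-\eta)mr},\qquad \mathbb P(X_i\in v+\mathcal E_i)\ge e^{-(1+\eta)mr}.\tag{5}$$
Then there is a coupling with $X_1-X_2\in\mathcal E:=\mathcal E_1+\mathcal E_2+4\eta\mathbb B$ almost surely.

*Proof.* Take compact $C_1,C_2$ with $(C_1-C_2)\cap\mathcal E=\emptyset$. At least one $C_i$ misses $v_0+\mathcal E_i+\eta\mathbb B$, say $C_1$. Then $r:=\min_{C_1+\mathcal E_1}J\ge\alpha$. For every $r'<r$, the set $C_1$ misses $T_{r'}+\mathcal E_1$. Hence $\mathbb P(X_1\in C_1)\le e^{-(1-\eta)mr}$, which is zero if $r=\infty$.

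If $r<\infty$, let $v$ be a minimizer and put $v'=v+2\eta(v_0-v)$. Convexity gives $v'\in T_{(1-2\eta)r}$. Since $\|v'-v\|\le4\eta$, the set $v'+\mathcal E_2$ misses $C_2$. Therefore
$$\mathbb P(X_2\notin C_2)\ge e^{-(1+\eta)(1-2\eta)mr}\ge\mathbb P(X_1\in C_1).$$
The coupling criterion applies. ∎

**Lemma III.2.** Let $R$ be a law on $\mathbb B$, and let $\mathcal E=-\mathcal E$ be compact and convex. Let $\xi_1,\dots,\xi_b\in2\mathbb B$ be either finitely valued or i.i.d., with conditional laws $P_t$ satisfying $|\Lambda_{P_t}-\Lambda_R|\le\sigma_{\mathcal E}$. Let $X$ be their average.

(a) If $\delta:=4/(b\eta^2)<1$, then for every $v$,
$$\mathbb P(X\in v+\mathcal E+\eta\mathbb B)\ge\exp\Bigl(-\frac{bI_R(v)+1}{1-\delta}\Bigr).$$

(b) If $b\ge16n\eta^{-3}\log(9/\eta)$, there is a coupling with i.i.d. $\zeta_1,\dots,\zeta_b\sim R$ such that $X-\frac1b\sum_t\zeta_t\in\mathcal E+6\eta\mathbb B$ almost surely.

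*Proof.* (a) Assume $I_R(v)<\infty$. Conjugating $\Lambda_R\le\Lambda_{P_t}+\sigma_{\mathcal E}$ gives $\min_{v+\mathcal E}I_{P_t}\le I_R(v)$. We can therefore replace each $P_t$ by a law with mean in $v+\mathcal E$ and relative entropy at most $I_R(v)$. The resulting process law $\mathbb Q$ has $\mathrm{KL}(\mathbb Q\|\mathbb P)\le bI_R(v)$.

Let $E$ be the event in (a). Chebyshev's inequality for the centered increments gives $\mathbb Q(E)\ge1-\delta$. The claim follows from the data-processing bound $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$.

(b) For a closed ball $C$, Chernoff's bound and the minimax theorem give
$$\mathbb P(X\in C)\le\exp\Bigl(-b\sup_s\min_{v\in C+\mathcal E}\bigl(s^\top v-\Lambda_R(s)\bigr)\Bigr)=\exp\bigl(-b\min_{C+\mathcal E}I_R\bigr).$$
Cover $2\mathbb B$ by at most $(9/\eta)^n$ balls of diameter $\eta$. With $T_r=\{I_R\le r\}$, this yields
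$$\mathbb P(X\notin T_r+\mathcal E+\eta\mathbb B)\le(9/\eta)^ne^{-br}.$$
If $\mu$ is the mean of $R$, then $I_R(v)\ge\|v-\mu\|^2/2$. Take $J=I_R$, $v_0=\mu$, $\alpha=\eta^2/2$ and $m=b$ in Lemma III.1.

We have $\delta\le\eta/4$, and $\eta br\ge4n\log(9/\eta)$ for $r\ge\alpha/2$. Thus (5) holds for $X$ with $\mathcal E_1=\mathcal E+\eta\mathbb B$. The same estimates apply to the average of the $\zeta_t$ with $\mathcal E_2=\eta\mathbb B$. ∎

We next allow control. A *menu* is a finite nonempty family of laws on $\mathbb B$. Write $\underline\Lambda$ and $\overline\Lambda$ for the pointwise minimum and maximum of $\Lambda_P$ over the menu. A *strategy* selects a law from the menu at each step, using the past and private randomness, and draws an increment from it. Let $S_m$ be the sum of the first $m$ increments.

The next lemma shows that laws suited to different directions and risk levels can be combined into one strategy.

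**Lemma III.3.** Let $\Psi$ be convex, with $\Psi(0)=0$ and $\underline\Lambda(s)\le\Psi(s)\le2\|s\|$. Put $J=\Psi^*$ and $T_r=\{J\le r\}$. There is $m_0(n,\eta)$ such that, for every $m\ge m_0$, some strategy satisfies
$$\mathbb P(S_m/m\notin T_r+2\eta\mathbb B)\le e^{-(1-\eta/2)mr}\qquad\forall r\ge0.$$

*Proof.* The function $\Psi$ is 2-Lipschitz. The sets $T_r$ are compact convex subsets of $2\mathbb B$, and $J\ge0$ vanishes at some $v_0$. Let $T_\infty$ be the closure of their union.

*Levels.* Put $r_0=0$ and
$$r_k=\sup\{r:T_r\subseteq T_{r_{k-1}}+\eta\mathbb B\},$$
stopping when $r_k=\infty$. Compactness gives $r_k>r_{k-1}$. Shrinking points slightly towards $v_0$ shows that $T_{r_k}\subseteq T_{r_{k-1}}+\eta\mathbb B$.

If $r_k<\infty$, then $T_{r_{k+1}}$ contains a point at distance more than $\eta$ from $T_{r_{k-1}}$. For alternate values of $k$, these points are $\eta$-separated in $2\mathbb B$. The number $k_*$ of levels is therefore bounded in terms of $n$ and $\eta$.

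*Phases.* The strategy runs through phases $k=1,\dots,k_*$. Within a phase, $t$ and $S$ denote the time and displacement since its start. For $k<k_*$, put $\beta=r_k-r_{k-1}$, $\lambda=\eta\beta/9$, and
$$\phi_t(S)=\max_s\Bigl\{s^\top S-t\Psi(s)-\frac{\|s\|^2}{2\lambda}\Bigr\}
=\min_{v:\,J(v)<\infty}\Bigl\{tJ(v)+\frac\lambda2\|S-tv\|^2\Bigr\}.$$
The equality is Fenchel duality. Let $s_t$ be the maximizer, and select a law with $\Lambda_P(s_t)\le\Psi(s_t)$. The maximized function is $(1/\lambda)$-strongly concave, and $s\mapsto s^\top\xi-\Psi(s)$ is 3-Lipschitz. Hence
$$\phi_{t+1}(S+\xi)\le\phi_t(S)+s_t^\top\xi-\Psi(s_t)+9\lambda/2.$$
Thus $\exp(\phi_t-\eta\beta t/2)$ is a supermartingale starting at 1.

End the phase when $\phi_t>m\beta$. Given the earlier phases, this happens within $m$ steps with probability at most $e^{-(1-\eta/2)m\beta}$. Before it happens, there is $v$ with
$$tJ(v)\le m\beta,\qquad\|S-tv\|\le\sqrt{18m/\eta}.\tag{6}$$

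Phase $k_*$ never ends. In it, let $tv$ be the projection of $S$ onto $tT_\infty$, and put $p=S-tv$. Then $\sigma_{T_\infty}(p)=p^\top v$. Since $\Psi\le\sigma_{T_\infty}$ and the menu is finite, some law satisfies $\Lambda_P(\theta p)\le\theta p^\top v$ for arbitrarily large $\theta$. Select that law. It has $p^\top\xi\le p^\top v$ almost surely, so
$$\|S+\xi-(t+1)v\|^2\le\|p\|^2+9.$$
Consequently, $S$ stays within $3\sqrt m$ of $tT_\infty$.

*Conclusion.* Suppose that phase $k$ has not ended by time $m$. Average the vectors $v$ of the phases visited, weighted by their durations, and assign $v_0$ to each step that ended a phase. By convexity and (6), the average lies in $T_{r_k}$. Its distance from $S_m/m$ is at most $k_*(\sqrt{18m/\eta}+3)/m$, which is at most $\eta$ for large $m$.

Given $r$, choose $k$ with $r_{k-1}\le r\le r_k$. Then $T_{r_k}\subseteq T_r+\eta\mathbb B$, so the event in the lemma requires phases $1,\dots,k$ all to end. Its probability is at most $e^{-(1-\eta/2)mr_k}$. ∎

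Two controlled sums can now be matched whenever their ranges of exponential moments overlap.

**Lemma III.4.** There is $m=m(n,\eta)$ with the following property. If two menus satisfy $\underline\Lambda_1\le\overline\Lambda_2$ and $\underline\Lambda_2\le\overline\Lambda_1$, they have strategies whose sums can be coupled so that $\|S_m^1-S_m^2\|\le14\eta m$ almost surely.

*Proof.* The function $-\Lambda_P(s)$ is convex in $P$, so the minimax theorem gives
$$\overline\Lambda_i^{\,*}(v)=\min\{I_P(v):P\text{ is a mixture of the laws in menu }i\}.\tag{7}$$

*Step 1: a convex function in both ranges.* Put $J_0=\max(\overline\Lambda_1^{\,*},\overline\Lambda_2^{\,*})$ and $\Phi=J_0^*$. Then $\Phi\le\overline\Lambda_i$ for both $i$. We claim that also $\Phi\ge\underline\Lambda_i$.

Fix $s$. For $P$ in menu 1, let $v_P=\nabla\Lambda_P(s)$, and let $\mathcal C$ be the convex hull of the points $(v_P,I_P(v_P))$. Every $(v,c)\in\mathcal C$ satisfies
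$$\overline\Lambda_1^{\,*}(v)\le c,\qquad s^\top v-c\ge\underline\Lambda_1(s).$$
For every $s'$, Fenchel's inequality gives
$$\min_{(v,c)\in\mathcal C}(s'^\top v-c)\le\underline\Lambda_1(s')\le\overline\Lambda_2(s').$$
By minimax, some $(v,c)\in\mathcal C$ also has $\overline\Lambda_2^{\,*}(v)\le c$. Hence $\Phi(s)\ge s^\top v-c\ge\underline\Lambda_1(s)$. The argument for menu 2 is symmetric.

Taking $s=0$ produces $v_0$ with $J_0(v_0)=0$. By (7), $v_0$ is the mean of a mixture from each menu. Therefore $\underline\Lambda_i(s)\le s^\top v_0+\|s\|^2/2$. Define
$$\Psi(s)=\max\{s^\top v_0,\ \Phi(s)-\eta^2\},\qquad J=\Psi^*,\qquad T_r=\{J\le r\}.$$
Treating $\|s\|\le\eta$ and $\|s\|\ge\eta$ separately gives
$$\underline\Lambda_i(s)-\eta\|s\|\le\Psi(s)\le\overline\Lambda_i(s)\le\|s\|.\tag{8}$$
Also, $\Psi(s)=s^\top v_0$ for $\|s\|\le\eta^2/2$. Thus $J(v_0)=0$ and $J(v)\ge\eta^2\|v-v_0\|/2$. The function $J$ meets the conditions of Lemma III.1 with $\alpha=\eta^3/2$.

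*Step 2: the strategy for either menu.* Cover $\mathbb B$ by at most $(9/\eta)^n$ closed balls of diameter $\eta$. In each ball on which $J$ is somewhere finite, choose a minimizer of $J$. Let $V$ be the set of these points.

The strategy draws $v$ uniformly from $V$. By (7) and (8), some mixture $P$ has $I_P(v)\le J(v)$. Let $m=q\ell$, with $\ell$ large, and play $P$ in rounds of $\ell$ steps.

A round *succeeds* if its average is within $\eta$ of $v$ and an independent coin shows heads. If the first condition has probability $\pi$, choose the coin so that success has probability $\min\{\pi,e^{-\ell J(v)}\}$. After the first failed round, use Lemma III.3 for the remaining steps, with the function $\Psi+\eta\|\cdot\|$. The sublevel sets of its conjugate are $T_r+\eta\mathbb B$.

*Step 3: the estimates (5).* Every $v'\in T_r$ is within $\eta$ of a point of $V\cap T_r$. Suppose that this point is drawn and all rounds succeed. Lemma III.2(a), with $\delta=4/(\ell\eta^2)$, gives
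$$\mathbb P(S_m/m\in v'+2\eta\mathbb B)\ge|V|^{-1}\exp\Bigl(-\frac{mr+q}{1-\delta}\Bigr).\tag{9}$$

For the upper estimate, fix the drawn point $v$. Exactly the first $j$ rounds succeed with probability at most $e^{-j\ell J(v)}$. If $j\ell J(v)\ge mr$, this is at most $e^{-mr}$.

Otherwise, let $t$ be the number of steps governed by Lemma III.3. If $t>0$, define $r'$ by $tr'=mr-j\ell J(v)$. Except with conditional probability $e^{-(1-\eta/2)tr'}$, the average of these steps is within $3\eta$ of some $v''\in T_{r'}$. If $t=0$, put $v''=v_0$. Convexity gives
$$\frac{j\ell v+tv''+(m-j\ell-t)v_0}{m}\in T_r.$$
This point is within $5\eta$ of $S_m/m$, since the failed round contributes an error of at most $2\eta$. Summing over $j$ yields
$$\mathbb P(S_m/m\notin T_r+5\eta\mathbb B)\le(q+1)e^{-(1-\eta/2)mr}.\tag{10}$$
For $\ell$ large in terms of $n$ and $\eta$, (9) and (10) imply (5) with $\mathcal E_i=5\eta\mathbb B$. Lemma III.1 completes the proof. ∎

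## IV. Formal Quantification of the Simulation Gap

For $p\in\mathbb R^n$ and a risk level $\theta\in\mathbb R$, define the Hamiltonians
$$\begin{aligned}
H(x,p,\theta)&=\min_{a\in A}\max_{d\in D}\mathbb K_\theta\bigl[p^\top F(x,a,d,w)\bigr],\\
\hat H(x,p,\theta)&=\min_{u\in U}\Bigl\{\mathbb K_\theta\bigl[p^\top G(x,u,w)\bigr]+\gamma(x,u)^\top|p|\Bigr\}.
\end{aligned}$$
The condition that solves Problem II.3 is
$$\hat H(x,p,\theta)\le H(x,p,\theta)\qquad\forall x,p\in\mathbb R^n,\ \forall\theta\in\mathbb R.\tag{11}$$
We first show that it is necessary.

**Theorem IV.1.** Let Assumption II.1 hold, and suppose that (11) fails. For every sufficiently small $\varepsilon$, inequality (4) fails at all sufficiently small $\tau$, for some initial state and some finite-horizon safety or reachability specifications.

If $F,G,\gamma$ do not depend on the state, there are also finite-horizon specifications $\varphi$ with $\varepsilon$-relaxations $\psi$ such that $\operatorname{val}_{\Sigma^\varepsilon}(\varphi)\to1$ and $\operatorname{val}_{\hat\Sigma}(\psi)\to0$ as $\tau\to0$.

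*Proof.* By scaling and continuity, there are $x_0$, a unit vector $p$, nonzero levels $\theta'<\theta$ of the same sign, and numbers $c\in[-1,1]$ and $\kappa,h>0$ such that
$$H(x,p,\theta)+2\kappa\le c\le\hat H(x,p,\theta')-2\kappa\qquad\text{for }\|x-x_0\|\le2h.$$
Put $T=\lfloor h/\tau\rfloor$ and $\rho=\kappa h/4$, and let $\varepsilon\le\min(1,\kappa,\rho/4)$. Starting from $x_0$, both systems stay in this ball for $T$ steps. For either system, let $Y_t=p^\top(x_t-x_0)/\tau-ct$, where $x_t$ is its state. The increments $\Delta Y$ are bounded by 3.

On the model, the minimizing input ensures $\mathbb K_\theta[\Delta Y]\le-\kappa$, conditionally on the past and for all disturbances. The simulator with velocity $G+\operatorname{sign}(p)\odot\gamma$ obeys (3). It has $\mathbb K_{\theta'}[\Delta Y]\ge\kappa$ under every controller.

For $\lambda,y>0$, let $E$ be the event $\max_{t\le T}Y_t\ge y$. Optional stopping gives two bounds.

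- If $\mathbb K_\lambda[\Delta Y]\le0$ at every step, then $\mathbb P(E)\le e^{-\lambda y}$.
- If $\mathbb K_\lambda[\Delta Y]\ge\kappa$ at every step, then $e^{\lambda(Y_t-\kappa t)}$ is a submartingale. Hence $1\le e^{\lambda(y+3)}\mathbb P(E)+e^{\lambda(y-\kappa T)}$, and $\mathbb P(E)\ge\frac12e^{-\lambda(y+3)}$ once $\kappa T-y$ is large.

If $\theta>0$, let $\varphi$ require $\max_{t\le T}Y_t<\rho/\tau$, and let $\psi$ use $\rho+2\varepsilon$ instead of $\rho$. The model fails with probability at most $\pi_1$, and the simulator fails with probability at least $\pi_2$, where
$$\pi_1=e^{-\theta\rho/\tau},\qquad\pi_2=\tfrac12e^{-\theta'((\rho+2\varepsilon)/\tau+3)}.$$

If $\theta<0$, let $\varphi$ require $\min_{t\le T}Y_t\le-\rho/\tau$, and let $\psi$ use $\rho-2\varepsilon$. Apply the two bounds to $-Y$. The simulator succeeds with probability at most $\pi_1$, and the model succeeds with probability at least $\pi_2$, where
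$$\pi_1=e^{-|\theta'|(\rho-2\varepsilon)/\tau},\qquad\pi_2=\tfrac12e^{-|\theta|(\rho/\tau+3)}.$$
In both cases, $\pi_1/\pi_2\to0$ as $\tau\to0$ if $\varepsilon$ is small. This proves the first claim.

For state-independent systems, repeat the test on $\lceil(\pi_1\pi_2)^{-1/2}\rceil$ consecutive windows, restarting $Y$ in each. An $\varepsilon$-perturbation changes the restarted $Y$ by at most $2\varepsilon/\tau$. Require success in every window if $\theta>0$, and in at least one window if $\theta<0$. The bounds hold conditionally in each window, so the two values tend to 1 and 0. ∎

### A. Controller Synthesis

Assume (11) and fix $\varepsilon\in(0,1]$. Let $\eta=1/\lceil30/\varepsilon\rceil$ and $b=\lceil16n\eta^{-3}\log(9/\eta)\rceil$. Take $m$ from Lemma III.4, and put
$$N=\frac{|A|m+|U|b}{\eta},\qquad\tau_0=\frac{\eta}{7\sqrt n\,(1+L)N}.\tag{12}$$
Let $\tau\le\tau_0$. Round the simulator state to the nearest point $\bar x_t$ of the lattice $x_0+\tau\eta n^{-1/2}\mathbb Z^n$. Then $\|\bar x_t-x_t\|\le\tau\eta/2$.

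The rounded velocity $\bar\xi_t=(\bar x_{t+1}-\bar x_t)/\tau$ lies in the finite set $\Xi=\eta n^{-1/2}\mathbb Z^n\cap2\mathbb B$. Its conditional law belongs to the nonempty compact set $\mathcal P(\bar x_t,u_t)$ of laws $P$ on $\Xi$ with
$$|\Lambda_P(s)-\Lambda_{R(\bar x_t,u_t)}(s)|\le\gamma(\bar x_t,u_t)^\top|s|+2\eta\|s\|\qquad\forall s.$$
A *selection* is a rule that picks this law as a function of the lattice states and inputs so far. We first treat a known selection.

**Lemma IV.2.** For every selection and every model controller, there is a randomized controller for the lattice system that generates a run $z$ of $\Sigma^\varepsilon$ under that model controller, with
$$\sup_{t\ge0}\|\bar x_t-z_t\|\le\eta\quad\text{almost surely}.$$

*Proof.* We call $z$ the guide and divide time into epochs of $N$ steps. If the lattice state and the guide state at the start of an epoch are $x$ and $z$, we maintain
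$$x-z=\tau N(c+g),\qquad\|c\|_\infty\le2,\qquad\|g\|\le30\eta.\tag{13}$$
Initially, $c=g=0$. Throughout the epoch, the guide uses $e_t=g\in\varepsilon\mathbb B$. By (12) and (13), the distances between $x$, $\bar x_t$ and $z_t$ during the epoch are at most $\eta/(1+L)$.

*Menus.* Choose $\varsigma\in\{\pm1\}^n$ with $\varsigma_ic_i\ge0$. Menu 1 consists of the laws of
$$G(x,u,w)+\varsigma\odot\gamma(x,u),\qquad u\in U.$$
For each $a\in A$, menu $2_a$ consists of the laws of $F(x,a,d,w)$, $d\in D$.

Condition (11) at $(p,\theta)=(s,1)$ gives $\underline\Lambda_1\le\overline\Lambda_{2_a}$. At $(-s,-1)$, it gives $\underline\Lambda_{2_a}\le\overline\Lambda_1$. Lemma III.4 therefore supplies two strategies and a coupling for each $a$.

*Construction.* Keep one queue for each $a\in A$ and one for each $u\in U$, all empty at the start of the epoch.

1. When the model controller chooses $a$, the guide reads its next pair $(d,w)$ from queue $a$.
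2. If queue $a$ is empty, first run the associated strategy for menu 1 for $m$ virtual steps. Given their sum, use the coupling to sample a complete run $(d_j,w_j)_{j\le m}$ of the strategy for menu $2_a$. Put it in queue $a$.
3. A virtual step with input $u$ reads a sample $\zeta$ from queue $u$ and has increment $\zeta+\varsigma\odot\gamma(x,u)$.
4. If queue $u$ is empty, first apply $u$ to the lattice system for $b$ steps. Given the outcomes, use Lemma III.2(b) to sample $\zeta_1,\dots,\zeta_b$, and put them in queue $u$.

In step 4, the lemma applies with $R=R(x,u)$ and $\mathcal E=[-\gamma(x,u),\gamma(x,u)]+4\eta\mathbb B$. Only countably many couplings are used, since lattice histories are countable.

Stop this procedure after $(1-\eta)N$ guide steps and discard the queues. By (12), the lattice system has made between $(1-\eta)N$ and $N$ steps. Complete its epoch with arbitrary inputs. Complete the guide's epoch under the model controller, with a fixed $d$ and fresh noise. Every input applied to the lattice system depends only on outcomes already observed.

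*The guide is a valid run.* Condition on everything before the epoch, which fixes $x,\varsigma,g$. We use the equivalence between sequential sampling and sampling from stacks [20, Sec. 4.6]. Suppose that items are generated in turn, the type of each is determined by the past, and its conditional law depends only on its type. Then the items of the different types, extended by unused draws, form independent i.i.d. sequences.

Draw the private randomness for step 2 in advance. Each block made in step 4 has conditional law $R(x,u)^{\otimes b}$ given everything before it. The queues indexed by $U$ are thus independent i.i.d. streams, independent also of that randomness. Steps 1–3 depend on the lattice outcomes only through the samples they read. Hence each virtual step is a fresh draw from the selected law.

It follows that each block made in step 2 has the law of the strategy for menu $2_a$, given the earlier such blocks. By the same equivalence, the queues indexed by $A$ are independent. Within each queue, $w_j$ is independent of $d_j$ together with all earlier entries. The guide reads the queues in order, so its noise has the independence required in (1).

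*The bound (13) is preserved.* Let $n_u$ be the number of samples read from queue $u$, and put $\bar\gamma=N^{-1}\sum_un_u\gamma(x,u)$. Let $\bar\zeta$ be the sum of all samples $\zeta$ read, divided by $N$. For the states $x',z'$ at the end of the epoch,
$$\frac{x'-x}{\tau N}=\bar\zeta+\delta+g_1,\qquad\frac{z'-z}{\tau N}=\bar\zeta+\varsigma\odot\bar\gamma+g+g_2,$$
where $|\delta_i|\le\bar\gamma_i$. We have $\|g_1\|\le13\eta$: step 4 contributes $10\eta$, unread samples contribute $\eta$, and the final steps contribute $2\eta$. We have $\|g_2\|\le17\eta$: step 2 contributes $14\eta$, while unread pairs, final steps and freezing the state in $F$ contribute $\eta$ each.

Put $g'=g_1-g_2$ and $c'=c+\delta-\varsigma\odot\bar\gamma$. The change in $c_i$ is zero or has the sign opposite to $\varsigma_i$, and its size is at most 2. Therefore $\|c'\|_\infty\le2$, and (13) holds for the next epoch. ∎

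The next lemma removes the need to know the selection. Its proof adapts [15].

**Lemma IV.3.** Let $W\subseteq\Xi^{\mathbb N}$ be Borel and let $v\in(0,1]$. At least one of the following holds.

(a) Some controller ensures $\mathbb P(\bar\xi\in W)\ge v$ whenever the conditional laws lie in $\mathcal P(\bar x_t,u_t)$.

(b) For every $\delta>0$, there is a selection under which every randomized controller has $\mathbb P(\bar\xi\in W)\le v+\delta$.

*Proof.* At the current lattice state, write $\mathsf E[f]=\max_u\min_{P\in\mathcal P(\bar x,u)}\int f\,dP$. Consider an auxiliary game with $v_0=v$. In round $t$, player I chooses $f:\Xi\to[0,1]$ with $\mathsf E[f]\ge v_t$. Player II then chooses $\bar\xi_t$ with $v_{t+1}:=f(\bar\xi_t)>0$. Player I wins if $\bar\xi\in W$. Games of perfect information with Borel winning sets are determined [21, Thm. 20.5], so one player has a winning strategy.

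Suppose that player I wins. Follow that strategy along the observed outcomes, applying the input that attains $\mathsf E[f]$. If $v_t$ reaches zero, keep it there. Then $v_t$ is a submartingale in $[0,1]$, so it stays positive forever with probability at least $v$. All such plays lie in $W$, which proves (a).

Suppose that player II wins. At a position consistent with that strategy, let $g(\xi)$ be the infimum of $f(\xi)$ over legal moves $f$ answered by $\xi$. Put $g(\xi)=1$ if there is no such move. Then $\mathsf E[g]\le v_t$. Otherwise $(g-\delta')_+$ would be legal for a small $\delta'>0$, and its answer would contradict the definition of $g$.

Let the selection answer each input with a law minimizing the mean of $g$. After an outcome $\xi$, extend the position by a move $f$ answered by $\xi$ with $f(\xi)\le g(\xi)+\delta2^{-t-1}$. If no move is answered by $\xi$, stop and keep $v_t=1$ thereafter. Under every controller, $\mathbb Ev_t\le v+\delta$, so stopping has probability at most $v+\delta$. Plays that never stop lie outside $W$, which proves (b). ∎

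**Theorem IV.4.** Under Assumption II.1, transfer is lossless if and only if (11) holds. In that case, one can take $\tau_0$ as in (12). It depends only on $\varepsilon,n,L,|U|,|A|$.

*Proof.* Necessity is Theorem IV.1. For sufficiency, let $\psi$ be an $\varepsilon$-relaxation of $\varphi$.

Let $W_1$ be the set of sequences in $\Xi^{\mathbb N}$ whose lattice path is uniformly within $\varepsilon/2$ of a path in $\varphi$. Define $W_0$ in the same way using the complement of $\psi$. These sets are disjoint. They are analytic, being projections of Borel sets. By Lusin's separation theorem [21, Thm. 14.7], there is a Borel set $W\supseteq W_1$ disjoint from $W_0$.

Take $0<v<\operatorname{val}_{\Sigma^\varepsilon}(\varphi)$. Some model controller guarantees more than $v+\delta$ for some $\delta>0$. By Lemma IV.2, every selection admits a randomized controller with $\mathbb P(\bar\xi\in W)>v+\delta$.

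Alternative (a) of Lemma IV.3 must therefore hold. When $\bar\xi\in W$, the true path lies in $\psi$, because it is within $\varepsilon/2$ of the lattice path. Thus $\operatorname{val}_{\hat\Sigma}(\psi)\ge v$, which proves (4). ∎

A disturbance box is covered by taking its vertices as $D$. Filling in the box can only lower the model's values, so sufficiency persists. It leaves $H$ unchanged, so the proof of necessity also applies.

**Corollary IV.5.** Let Assumption II.1 hold.

(a) Transfer from the model with velocity $G(z,u,w)+[-\gamma(z,u),\gamma(z,u)]$ to the simulators obeying (3) is lossless. With an absolute constant $c>0$, one can take
$$\tau_0=\frac{c\,\varepsilon^5}{(1+L)\,|U|\,n^{3/2}\log(2/\varepsilon)}.$$

(b) Add the disturbance cube $[-\gamma_0(z),\gamma_0(z)]^n$ to the velocity in (1), where $\gamma_0\ge0$ is bounded and Lipschitz. Transfer from the enlarged model is lossless if and only if, for all $x$,
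$$\gamma_0(x)\ge\gamma^\star(x):=\sup_{\theta\in\mathbb R,\ \|p\|_1=1}\bigl(\hat H(x,p,\theta)-H(x,p,\theta)\bigr)_+.$$

*Proof.* In (a), the two Hamiltonians coincide. In Lemma IV.2, we may take $m=1$, since the choices $u=a$ and $d=\varsigma$ give identical laws. The bound follows from (12).

In (b), the cube adds $\gamma_0(x)\|p\|_1$ to $H$. Apply Theorem IV.4 after rescaling time. ∎

The function $\gamma^\star$ is itself bounded and Lipschitz, so it is the least such gap.

**Remark IV.6.** Condition (3) is linear in $\gamma$, like the constraint in the scenario program of [1]. It can also be certified from samples at a given $(x,u)$.

Partition $\mathbb B$ into finitely many cells $C$ of diameter at most $\eta$, and suppose that $|P'(C)-P(C)|\le\eta P(C)$ for every cell. Moving each cell's mass to one point changes each of $\Lambda_P,\Lambda_{P'}$ by at most $\eta\|s\|$. The resulting exponentially tilted laws have density ratio within $4\eta$ of 1, so the gradients of the two functions differ by at most $4\eta$. Hence
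$$|\Lambda_{P'}(s)-\Lambda_P(s)|\le6\eta\|s\|\qquad\forall s.$$
If each cell has probability zero or at least $p_0$, Chernoff's bound shows that the empirical law of $\lceil3\eta^{-2}p_0^{-1}\log(2/(p_0\beta))\rceil$ independent samples has this property with confidence $1-\beta$.

## V. Case Studies

The following examples are analytic and have a scalar state.

**A. Wheel slip.** Let the velocity be $uw$, where $u\in\{-1,0,1\}$ and $w\in\{0,1\}$ indicates whether the wheel grips. The model grips with probability $0.5$. The simulator's probability lies in $[0.45,0.55]$ and may depend on the history.

Exponential tilting preserves differences of log-odds, which here are at most $\log(11/9)$. The tilted grip probabilities therefore differ by at most $\tanh(\frac14\log\frac{11}{9})<0.0502$. Thus (3) holds with $\gamma=0.0502|u|$, and Corollary IV.5(a) gives lossless transfer.

Now consider a step-by-step coupling, in which each system has its own transition law given the joint past. Let the model use input 1, and let the simulator grip with probability $0.45$. Whatever input the simulator uses, at each step there is conditional probability at least $0.05$ that the model grips and the simulator does not advance. Arbitrarily long runs of this event occur almost surely. If the model's total disturbance bound is below 1, the distance between the systems is therefore almost surely unbounded.

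**B. Equal means and equal extremes.** Let both velocities be $u+w$, with the same input set. In the simulator, $w=\pm1$ with equal probability. In the model, $w$ takes the values $-1,0,1$ with probabilities $\frac18,\frac34,\frac18$.

The first-moment gap is zero, and the extreme velocities agree. Nevertheless, $\theta=2$ gives
$$\gamma^\star\ge\frac12\log\frac{4\cosh2}{3+\cosh2}>0.39.$$
Suppose that the model is given a disturbance bound of $0.39$ and $\varepsilon$ is small. By Theorem IV.1, there are specifications whose value on the model tends to 1 while the value of their relaxations on the simulator tends to 0.

## VI. Conclusion and Future Work

For rapidly sampled systems satisfying Assumption II.1, risk-sensitive Hamiltonians determine exactly when all guarantees on true trajectories transfer without loss. They also give the least simulation gap. Comparing means tests only the level $\theta=0$.

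The sampling thresholds proved here are conservative. The controller of Lemma IV.2 runs the model controller as a black box and serves all specifications, but it uses the simulator's transition laws. The controller that needs only (3) depends on the specification and comes from an existence argument. Computing it efficiently remains open, as do extensions to unbounded noise, to diffusive noise, and to simulator uncertainty more general than (3).
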